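\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\sP}{\mathbf{P}}
\newcommand{\sO}{\mathbf{O}}
\newcommand{\sQ}{\mathbf{Q}}
\newcommand{\DG}{\mathbf{DG}}
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\dur}{\mathrm{dur}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\edge}{\rightsquigarrow}
\newcommand{\noedge}{\not\rightsquigarrow}
\newcommand{\I}{\emph{I}\xspace}
\newcommand{\You}{\emph{You}\xspace}
\newcommand{\Me}{\emph{Me}\xspace}
\newcommand{\My}{\emph{My}\xspace}
\newcommand{\Your}{\emph{Your}\xspace}

\begin{document}
\title{Short Games for Hybrid Logic\\ {\large From Winning Strategies to Polynomial Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
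\titlerunning{Short Games for Hybrid Logic}
\institute{}
\maketitle

\begin{abstract}
Freiman's disjunctive game characterizes validity in basic hybrid logic, and its winning strategies yield the proofs of a cut-free calculus. We determine how long the game must be played before its elementary states settle the outcome. For valid formulas of size $n$ the worst case is $\Theta(n^4)$ rounds. It is $\Theta(n^3)$ with one nominal and $\Theta(n)$ with none. For positions with global assumptions it is $2^{\Theta(n)}$. If axioms may carry side formulas, the smallest tree-like proofs of valid formulas have worst-case size $2^{\Theta(n^4)}$. Under the original rules, which decompose every formula completely, the lower bounds persist, and we obtain the upper bounds $O(n^5)$ on rounds and $2^{O(n^4\log n)}$ on proof size.
\keywords{Hybrid logic \and games \and proof complexity.}
\end{abstract}

\section{Introduction}

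In Hintikka's semantic game \cite{Hintikka}, two players, \Me and \You, take a formula apart in order to settle whether it is true in a given model. To capture validity, one lets them play without a model and allows \Me to keep spare copies of positions. This idea was used by Ferm\"uller and Metcalfe for \L ukasiewicz logic \cite{FM}. Freiman \cite{Freiman} developed it into a \emph{disjunctive game} for hybrid logic. His main theorem says that \I can win exactly from the valid positions, and he turns \My winning strategies into proofs in a cut-free calculus $\DS$. The method has since been extended to other logics and to a general framework \cite{Thesis,FOPF}.

The adequacy theorem does not say how long it takes to win. Its proof lets \Me try all moves in turn and provides no bound. For a first-order relative of the game, the Student--Teacher game, there is no computable bound at all; see Buss and Pudl\'ak \cite{BP}. Basic hybrid logic is better behaved. It has terminating tableaux \cite{BB}, and Areces, Blackburn and Marx \cite{ABM} placed it in \textsc{PSpace} by means of a short game. Their game, however, opens with a complete description of the worlds named in the formula. In a calculus this amounts to a series of cuts, and the disjunctive game has no such move. Tableau procedures that run in polynomial space are also known \cite{Schaerf,ACF}. But a procedure may forget what it has explored, so a polynomial bound on space is not a polynomial bound on rounds.

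We strengthen Freiman's theorem by explicit bounds and show that they are optimal. Rounds are counted until the elementary part of the position guarantees \My win, which is the stopping rule of the later version of the game in \cite{FOPF}. For a valid formula of size $n$ and modal depth $d\geq 1$ with $k\geq 1$ nominals, \I need only
\[ O(k\,d\,n^2) \]
rounds (Theorem~\ref{thm:upper}). This is tight in all three parameters when $d\geq 5$ and $n$ exceeds a fixed multiple of $k+d$. In the same range, the worst-case size of smallest tree-like proofs is $2^{\Theta(kdn^2)}$, provided that axioms may carry side formulas (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). If every formula must be played to the end, as in \cite{Freiman}, our upper bounds grow by a factor $O(n)$ for rounds and $O(\log n)$ in the exponent for proofs. Freiman's theorem also covers positions in which \You claim a formula to be true everywhere. For these the worst case is $2^{\Theta(n)}$ rounds. We know of no earlier polynomial bound for this game or for the height of $\DS$-proofs, nor of a matching lower bound.

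Several ingredients are borrowed. \My strategy is guided by Pratt's elimination of types \cite{Pratt}, which Kaminski, Schneider and Smolka \cite{KSS} extended to nominals. It starts afresh whenever \You reveal something new about a named world, much like the restarts used for inverse roles in description logic \cite{HST}. The lower bound uses a spy point \cite{BS}, the hard clause sets of Chv\'atal and Szemer\'edi \cite{CS}, and an adversary argument in the spirit of \cite{PI}. The main work is to arrange these so that the cost of one clause set is multiplied $\Omega(kdn)$ times.

Section~\ref{sec:prel} recalls the logic and the game. Section~\ref{sec:upper} constructs a fast strategy for \Me, and Section~\ref{sec:proofs} translates it into proofs. Section~\ref{sec:lower} shows how \You can delay defeat.

\section{Preliminaries}\label{sec:prel}

We use the logic and the game of \cite{Freiman}. Formulas are built from countably infinite sets of propositional variables $p$ and nominals $i,j,x,y$:
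\[ \phi ::= p\mid i\mid R(i,j)\mid \phi\wedge\phi\mid\phi\vee\phi\mid\phi\to\phi\mid\neg\phi\mid @_i\phi\mid\Box\phi\mid\Diamond\phi . \]
The first three kinds are \emph{elementary}. The \emph{size} $|\phi|$ is the number of nodes of the parse tree. The \emph{modal depth} is the largest nesting of $\Box$ and $\Diamond$.

A model $\M=(\W,\R,\V,\g)$ is a Kripke model with a map $\g$ from nominals to worlds. The formula $i$ is true exactly at $\g(i)$, the formula $R(i,j)$ is true iff $\g(i)\R\g(j)$, and $@_i\phi$ is true iff $\phi$ is true at $\g(i)$. The other clauses are the usual ones. All models are assumed to be \emph{named}, meaning that $\g$ is surjective. This does not affect validity \cite[Lemma~1]{Freiman}. When we build a finite model, we specify $\g$ on finitely many nominals and use the others to name all worlds.

A \emph{signed formula} is an expression $A=\sQ\phi$ with $\sQ\in\{\sP,\sO\}$. The sign tells whether \I am the proponent or the opponent of $\phi$. It is convenient to read it as a claim made by \You. Thus $\sO\phi$ \emph{holds} at a world if $\phi$ is true there, and $\sP\phi$ holds if $\phi$ is false there. A \emph{game state} is either labelled, of the form $x:A$, or unlabelled, of the form $\sO:\phi$ or $\sP:\phi$.\footnote{Our $x:\sQ\phi$ is written $\sQ,x:\phi$ in \cite{Freiman}.} The state $x:A$ is \emph{correct} in $\M$ if $A$ holds at $\g(x)$. The state $\sO:\phi$ is correct if $\phi$ is true everywhere, and $\sP:\phi$ is correct if $\phi$ is false somewhere.

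Each non-elementary signed formula has one or two \emph{components}, and each non-elementary game state has \emph{children}:
\begin{description}
\item[Conjunctive.] The components of $\sO(\phi\wedge\psi)$ are $\sO\phi,\sO\psi$, those of $\sP(\phi\vee\psi)$ are $\sP\phi,\sP\psi$, and those of $\sP(\phi\to\psi)$ are $\sO\phi,\sP\psi$. At $x:A$, \I choose a child $x:A'$, where $A'$ is a component. We also call $\sO\neg\phi$ and $\sP\neg\phi$ conjunctive. Their only components are $\sP\phi$ and $\sO\phi$, respectively.
\item[Disjunctive.] The components of $\sO(\phi\vee\psi)$ are $\sO\phi,\sO\psi$, those of $\sP(\phi\wedge\psi)$ are $\sP\phi,\sP\psi$, and those of $\sO(\phi\to\psi)$ are $\sP\phi,\sO\psi$. Here \You choose the child $x:A'$.
\item[Jump.] The component of $\sQ @_j\phi$ is $\sQ\phi$, and the only child is $j:\sQ\phi$.
\item[Box.] For $A=\sO\Box\phi$ the component is $A_0=\sO\phi$, and the children of $x:A$ are the states $y:\sO(\neg R(x,y)\vee\phi)$. For $A=\sP\Diamond\phi$ it is $A_0=\sP\phi$, and the children are the states $y:\sP(R(x,y)\wedge\phi)$. \I choose $y$.
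\item[Diamond.] For $A=\sO\Diamond\phi$ the component is $A_0=\sO\phi$, and the children of $x:A$ are the states $y:\sO(R(x,y)\wedge\phi)$. For $A=\sP\Box\phi$ it is $A_0=\sP\phi$, and the children are the states $y:\sP(\neg R(x,y)\vee\phi)$. \You choose $y$.
\item[Unlabelled.] The children of $\sQ:\phi$ are the states $y:\sQ\phi$. \I choose $y$ if $\sQ=\sO$, and \You choose it if $\sQ=\sP$.
\end{description}
It will not matter who moves at a state with a single child.

A \emph{disjunctive state} is a finite non-empty multiset $D=g_1\bigvee\dots\bigvee g_m$ of game states. Its size is the sum of the sizes of its formulas, and its modal depth is the largest of their modal depths. Its nominals include its labels, so a state of size $n$ has at most $3n$ nominals. We call $D$ \emph{local} if it has no member $\sO:\phi$, that is, no global assumption.

A \emph{regulation} $\rho$ selects a non-elementary member from every disjunctive state that has one. In a \emph{round} of the game $\DG(D,\rho)$, the selected member is replaced by a child, chosen as described above. If the choice is \emph{Mine}, \I may instead \emph{duplicate} that member. The game ends when all members are elementary, and \I win if no model makes all of them correct. The state $D$ is \emph{winning} if \I can force such an end for some $\rho$. It is \emph{game valid} if no model makes all its members correct.\footnote{By \cite[Theorem~1]{Freiman}, this says that over each model \I can win the semantic game from some member of $D$.} In particular, $\sP:\phi$ is local, and it is game valid iff $\phi$ is valid. The main theorem of \cite{Freiman} states that a disjunctive state is game valid iff it is winning. We will not need to assume it.

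\section{A Short Game for Validity}\label{sec:upper}

Elementary members never leave a disjunctive state. Once they contradict each other, the outcome can no longer change.

\begin{definition}
A disjunctive state is \emph{decided} if no model makes all its elementary members correct. The \emph{duration} $\dur(D)$ is the least $r$ such that, for some regulation $\rho$, \I can force a decided state within $r$ rounds of $\DG(D,\rho)$. If there is no such $r$, then $\dur(D)=\infty$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $D$ be a disjunctive state of size $n$ and modal depth $d$ with $k$ nominals. Then $D$ is game valid iff $\dur(D)<\infty$. In that case:
\begin{enumerate}
\item If $D$ is local, then $\dur(D)\leq 6(kn+k^2+1)(d+2)n$.
\item If $D$ is local and $k=0$, then $\dur(D)\leq 6(n+1)$.
\item Without any restriction on $D$, $\dur(D)\leq 2^{O(n)}$.
\end{enumerate}
One regulation achieves these bounds for all $D$.
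\end{theorem}

Two lemmas prepare the proof. The first allows \Me to act as the regulation.

\begin{lemma}\label{lem:reg}
There is a regulation $\rho^*$ with the following property. Suppose that \I can force a decided state from $D$ within $r$ rounds when \I select the member to be played in each round. Then \I can do so in $\DG(D,\rho^*)$.
\end{lemma}

\begin{proof}
Let $X_0$ be the set of decided states. Let $X_{r+1}$ consist of $X_r$ and all states with a non-elementary member $g$ such that, in a round played on $g$, \I can ensure that the next state is in $X_r$. By induction on $r$, the hypothesis implies $D\in X_r$. Let $\rho^*$ select such a member on $X_{r+1}\setminus X_r$, and any non-elementary member elsewhere. \qed
\end{proof}

\begin{lemma}\label{lem:finish}
If $D$ has size $n$ and $\dur(D)=r<\infty$, then $D$ is game valid, and \I can win $\DG(D,\rho^*)$ within $r+(n+r)(2n+1)$ rounds.
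\end{lemma}

\begin{proof}
Fix a model. If \I choose at a correct game state, then all its children are correct. If \You choose, then some child is correct, since the model is named. So if all members of $D$ are correct, \You can maintain this property, and no decided state is reached. Hence $D$ is game valid.

By Lemma~\ref{lem:reg}, \I reach a decided state within $r$ rounds of $\DG(D,\rho^*)$. It has at most $n+r$ members. From then on \I do not duplicate. By induction on $\psi$, a state $x:\sQ\psi$ becomes elementary after at most $2|\psi|$ moves. Every member descends from a member of $D$, so it needs at most $2n+1$ further rounds. \qed
\end{proof}

The first paragraph of this proof also shows that winning states are game valid. Thus Theorem~\ref{thm:upper} implies the main theorem of \cite{Freiman}.

\subsection*{A fast way to play}

Fix the initial state $D$, game valid or not. Let $K$ be its set of nominals. If $D$ is not local and has no nominals, let $K$ consist of one arbitrary nominal instead. Let $\Sigma$ be the closure of the signed formulas of $D$ under components. Each occurrence of a subformula receives one sign, so $|\Sigma|\leq n$. Put $U=\{\sO\phi : (\sO:\phi)\in D\}$. This set is empty iff $D$ is local.

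A \emph{fact} is a game state that has appeared so far in the run. A nominal $x$ \emph{carries} a set $\Gamma\subseteq\Sigma$ if $x:A$ is a fact for all $A\in\Gamma$. Whenever \I have to choose between several children, \I duplicate first. Such a fact therefore stays available, and \I can obtain any of its children in two rounds. Every other non-elementary fact is either still present or already has a child among the facts, so \I can obtain some child in at most one round. Consequently each of the following \emph{queries} costs at most six rounds:
\begin{itemize}
\item From a conjunctive fact obtain all children, from a disjunctive fact one child, and from a jump its child.
\item From a diamond fact $x:A$ obtain $y:A_0$ and $y:\sO R(x,y)$ for some $y$.
\item From a box fact $x:A$ and a given $y$ obtain $y:A_0$ or $y:\sP R(x,y)$.
\item From $\sO:\phi$ obtain $y:\sO\phi$ for a given $y$. From $\sP:\phi$ obtain $y:\sP\phi$ for some $y$.
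\end{itemize}
The most expensive case is $\sP\Box\phi$. It takes one move of \emph{Yours}, two duplications, two moves of \emph{Mine} and one move for the negation. We never assume that the nominals chosen by \You are new.

Write $x\approx y$, $x\edge y$ and $x\noedge y$ if every model in which all elementary facts are correct satisfies $\g(x)=\g(y)$, $(\g(x),\g(y))\in\R$ and $(\g(x),\g(y))\notin\R$, respectively. Note that $x\noedge y$ says more than the failure of $x\edge y$. The \emph{board} records what \You have claimed about the nominals $i\in K$:
\[ B(i)=\{A\in\Sigma : x:A \text{ is a fact for some } x\approx i\}. \]
The \emph{score} is the number
\[ \sum_{i\in K}|B(i)| \;+\; |\{(i,j)\in K^2 : i\edge j \text{ or } i\noedge j\}| . \]
It never decreases and is at most $|K|n+|K|^2$.

\I play in \emph{phases}, each beginning in an undecided state. A phase ends as soon as there is \emph{progress}, meaning that the state is decided or the score has grown. In particular, there is progress if $i\edge j$ or $i\noedge j$ becomes true for some $i,j\in K$: either the pair was not counted before, or now both relations hold and the state is decided. Unless we say ``now'', the symbols $B$, $\approx$, $\edge$ and $\noedge$ refer to the beginning of the current phase.

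A set $H\subseteq\Sigma$ is \emph{saturated} if it contains $U$, all components of its conjunctive members, and a component of each disjunctive member. Let $\bx(H)$ be the set of components of its boxes. The \emph{demand} of a diamond $A\in H$ is $\dem(H,A)=\{A_0\}\cup\bx(H)$.

\begin{definition}
A \emph{type} is a saturated set $H$ such that
\begin{description}
\item[(T1)] $H$ contains no $\sO j$ with $j$ a nominal, and no pair $\sO p,\sP p$;
\item[(T2)] $\sQ @_j\phi\in H$ implies $\sQ\phi\in B(j)$;
\item[(T3)] $\sO R(i,j)\in H$ implies $i\edge j$, and $\sP R(i,j)\in H$ implies $i\noedge j$.
\end{description}
Let $T_0$ be the set of types. Let $T_{r+1}$ consist of those $H\in T_r$ for which every demand is a subset of some $B(j)$ or of some member of $T_r$. Put $T_\infty=\bigcap_r T_r$.
\end{definition}

The sequence is constant from $r=2^n$ on. Intuitively, $T_\infty$ describes the unnamed worlds that \You can defend without adding anything to the board.

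\subsubsection*{Construction of the strategy}
In each phase, \I follow the first case that applies.
\begin{enumerate}
\item Some $B(i)$ is not saturated or violates (T2), or $\bx(B(i))\not\subseteq B(j)$ for some $i,j\in K$ with $i\edge j$. Then \I make one query for a missing formula.
\item For some $(\sP:\phi)\in D$, the formula $\sP\phi$ belongs to no $B(i)$ and to no member of $T_\infty$. Then \I obtain a nominal $y$ carrying $\Gamma=\{\sP\phi\}$ and continue by Lemma~\ref{lem:descent} below.
\item For some diamond $A\in B(i)$, there is no $j\in K$ with $i\edge j$ and $A_0\in B(j)$, and $\Gamma=\dem(B(i),A)$ is a subset of no member of $T_\infty$. Then \I query a fact $x:A$ with $x\approx i$ and obtain a nominal $y$. For each box $A'\in B(i)$, \I query a fact $x':A'$ with $x'\approx i$ at $y$. \I continue by Lemma~\ref{lem:descent}.
\item Otherwise \I stop.
\end{enumerate}

Case 1 gives progress at once. For a box, the alternative answer $j:\sP R(x,j)$ with $x\approx i$ contradicts $i\edge j$ and decides the state. In case 3 we now have $i\edge y$, so for the same reason the state is decided or $y$ carries $\Gamma$. In cases 2 and 3, the nominal $y$ also has this property:
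\begin{equation}\tag{$*$}
\text{if } y:\sO j \text{ is a fact for some } j\in K, \text{ then there has been progress.}
\end{equation}
Indeed, in case 2 the formula $\sP\phi$ is then new in $B(j)$. In case 3 we now have both $i\edge j$ and $A_0\in B(j)$, and one of these is new.

\begin{lemma}\label{lem:descent}
Suppose that $y$ carries $\Gamma$ and satisfies $(*)$, and that $\Gamma$ is a subset of no member of $T_\infty$. Then \I can force progress with at most $2n(2^n+1)$ queries. If $D$ is local, then $(d+1)n$ queries suffice.
\end{lemma}

\begin{proof}
The \emph{rank} of $\Gamma$ is the least $r$ such that $\Gamma$ is a subset of no member of $T_r$. It is at most $2^n$. We describe a \emph{step} that makes progress or lowers the rank.

\I obtain the members of $U$ at $y$. Starting from $\Gamma\cup U$, \I then query each conjunctive and each disjunctive formula at $y$ once, adding the resulting components to the set. This produces a saturated set $H\supseteq\Gamma$ carried by $y$. Other facts about $y$ are ignored.

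If $H$ violates (T1), there is progress by $(*)$ or because the state is decided. If it violates (T2), one query adds a formula to the board. If it violates (T3), then some $i\edge j$ or $i\noedge j$ has become true.

Otherwise $H$ is a type. Let $r$ be the rank of $\Gamma$. Since $H\in T_0\setminus T_r$, there is $r'<r$ with $H\in T_{r'}\setminus T_{r'+1}$. So some demand $\Gamma'=\dem(H,A)$ is a subset of no $B(j)$ and of no member of $T_{r'}$. \I query $y:A$, obtain a nominal $y'$, and query every box of $H$ at $y'$. An answer $y':\sP R(y,y')$ decides the state. If there is no such answer, $y'$ carries $\Gamma'$. It satisfies $(*)$, because a fact $y':\sO j$ would put all of $\Gamma'$ into $B(j)$. The rank of $\Gamma'$ is at most $r'$, and \I repeat the step with $y'$ and $\Gamma'$.

There are at most $2^n+1$ steps, and each uses at most $|U|+|H|\leq 2n$ queries. If $U=\emptyset$, then $H$ has the same modal depth as $\Gamma$, while that of $\Gamma'$ is smaller. In this case there are at most $d+1$ steps with at most $n$ queries each. \qed
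\end{proof}

\begin{example}
Let $D=\bigl(i:\sO(\Diamond j\wedge\Box\Diamond p)\bigr)\bigvee\bigl(j:\sO\Box\neg p\bigr)$. The first phase puts both conjuncts into $B(i)$. The demand $\{\sO j,\sO\Diamond p\}$ is in no type, so case 3 applies. Unless \You lose at once, \You provide a nominal $y$ carrying this demand, and $\sO\Diamond p$ enters $B(j)$. The next phase finds the demand $\{\sO p,\sO\neg p\}$ at $j$ and decides the game. The diamond used in this last phase was not on the board at the start.
\end{example}

\begin{lemma}\label{lem:model}
If case 4 is reached in an undecided state, then $D$ is not game valid.
\end{lemma}

\begin{proof}
We build a finite model. Its worlds are the $\approx$-classes $[i]$ of $K$ and the members of $T_\infty$. There is at least one world: if $K=\emptyset$, then $D$ has a member $\sP:\phi$, and case 2 does not apply. Put $\lambda([i])=B(i)$ and $\lambda(H)=H$. Let $\g(i)=[i]$ for $i\in K$, and let $\w\in\V(p)$ iff $\sO p\in\lambda(\w)$. Between two classes, put $[i]\R[j]$ iff $i\edge j$. For all other pairs of worlds, put $\w\R\w'$ iff $\bx(\lambda(\w))\subseteq\lambda(\w')$. These definitions do not depend on representatives.

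We show by induction on $A$ that every $A\in\lambda(\w)$ holds at $\w$.

\emph{Variables.} The case $\sO p$ is immediate. For $\sP p$, note that $\lambda(\w)$ does not contain both $\sO p$ and $\sP p$. For types this is (T1), and for classes it holds because the state is undecided.

\emph{Nominals.} If $\sO j\in\lambda(\w)$, then $\w$ is a class $[i]$ and $i\approx j$, so $\w=\g(j)$. If $\sP j\in\lambda(\w)$, then $\w\neq[j]$, since $\sP j\in B(j)$ would decide the state.

\emph{Relational formulas.} The sets $B(i)$ satisfy (T3) by definition, and so do all types. Hence $\sO R(i,j)\in\lambda(\w)$ gives $[i]\R[j]$. Likewise $\sP R(i,j)\in\lambda(\w)$ gives $i\noedge j$, which excludes $i\edge j$ in an undecided state.

\emph{Connectives, jumps and boxes.} Since case 1 does not apply, every $\lambda(\w)$ is saturated and satisfies (T2), and $\w\R\w'$ always implies $\bx(\lambda(\w))\subseteq\lambda(\w')$. These cases therefore follow from the induction hypothesis.

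\emph{Diamonds.} If $\w\in T_\infty$, the demand of $A$ is a subset of some $\lambda(\w')$. Then $\w\R\w'$ and $A_0$ holds at $\w'$. If $\w=[i]$, we use that case 3 does not apply. Either $A_0\in B(j)$ for some $j$ with $[i]\R[j]$, or the demand is a subset of some $H\in T_\infty$, and then $[i]\R H$.

This completes the induction. Each labelled member $i:A$ of $D$ has $A\in B(i)$. Every $\lambda(\w)$ includes $U$. For each $(\sP:\phi)\in D$, some $\lambda(\w)$ contains $\sP\phi$, since case 2 does not apply. So all members of $D$ are correct. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
One direction is Lemma~\ref{lem:finish}. Let $D$ be game valid. By Lemma~\ref{lem:model}, \I never stop in an undecided state, so every phase ends with progress. After at most $|K|n+|K|^2+1$ phases the state is decided. A phase uses at most $n$ queries before Lemma~\ref{lem:descent} is invoked, and a query costs at most six rounds. This gives the bounds in 1 and 3.

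In case 2 of the theorem we have $K=\emptyset$. There is a single phase, and it starts with one query on a member $\sP:\phi$. Let $H_0,H_1,\dots$ be the saturated sets built in its steps. Each member of $H_t$ stems from an occurrence of a subformula of $\phi$ under exactly $t$ modal operators. Hence $\sum_t|H_t|\leq n$, and there are at most $n+1$ queries.

By Lemma~\ref{lem:reg}, the regulation $\rho^*$ achieves all three bounds. \qed
\end{proof}

\section{From Short Strategies to Small Proofs}\label{sec:proofs}

Up to notation, a sequent of the calculus $\DS$ of \cite{Freiman} is a disjunctive state, and a proof of $\phi$ is a finite tree with root $\sP:\phi$. Read upwards, an inference duplicates a labelled member (contraction) or replaces a member by a child. For a disjunctive member there are two premises, one for each child. In all other cases there is one premise. For a diamond and for the root, the chosen nominal is an \emph{eigenvariable} and must not occur in the conclusion. The axioms are the decided states whose members are all elementary.

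We write $\DS^+$ for the calculus in which every decided state is an axiom. It differs from $\DS$ only by allowing side formulas in axioms. Every $\DS$-proof is a $\DS^+$-proof.

\begin{proposition}\label{prop:proofs}
Let $|\phi|=n$ and $\dur(\sP:\phi)=r<\infty$. Then $\phi$ has
\begin{enumerate}
\item a $\DS^+$-proof of height at most $r$ with at most $2^r$ leaves;
\item a $\DS$-proof of height at most $r+2n(r+1)$ with at most $2^r n^{r+1}$ leaves.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a strategy that witnesses the duration and cut off each run at its first decided state. Wherever \You choose a nominal, keep only one choice, which does not occur in the current state. The result is a $\DS^+$-proof of height at most $r$, and no node has more than two premises.

Each leaf has at most $r+1$ members, all labelled. Decompose them one after the other without contraction. By induction on $\psi$, decomposing $x:\sQ\psi$, or a state descending from it, takes height at most $2|\psi|$ and creates at most $|\psi|$ branches. The resulting leaves are elementary and still decided. \qed
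\end{proof}

By Theorem~\ref{thm:upper}, every valid formula of size $n$ thus has a $\DS^+$-proof of height $O(n^4)$ and size $2^{O(n^4)}$. It also has a $\DS$-proof of height $O(n^5)$ and size $2^{O(n^4\log n)}$.

\begin{remark}
It follows that depth-first proof search in $\DS$, cut off at this height, decides validity in polynomial space. This matches the complexity of the logic \cite{ABM}. The sequents on a branch have polynomial size. At a box it suffices to try the nominals of the sequent and one further nominal. Axioms can be recognized in polynomial time, by merging nominals as required by the members $x:\sO j$ and looking for a contradiction.
\end{remark}

\section{Playing for Time}\label{sec:lower}

\My strategy may use about $kn$ phases, with $d$ steps in each phase and $n$ queries in each step. We now show that no strategy avoids the product of these costs.

\begin{theorem}\label{thm:lower}
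There is a constant $\kappa$ such that the following holds for all $k\geq 1$, $d\geq 5$ and $n\geq\kappa(k+d)$. Some valid formula $\phi$ of size at most $n$ and modal depth $d$, with $k$ nominals and without $@$ and $R$, has only $\DS^+$-proofs with at least $2^{kdn^2/\kappa}$ leaves. In particular, $\dur(\sP:\phi)\geq kdn^2/\kappa$.
\end{theorem}

We use one external result. By the theorem of Chv\'atal and Szemer\'edi on random clauses \cite{CS}, there is $\varepsilon>0$ with the following property. For all sufficiently large $s$, there is an unsatisfiable set $\mathcal{C}$ of at most $6s$ three-literal clauses over variables $z_1,\dots,z_s$ such that every resolution refutation of $\mathcal{C}$ has at least $(1+\varepsilon)^s$ clauses.

Let $\tau$ be a partial assignment to these variables. Consider decision trees that query variables not set by $\tau$ until some clause of $\mathcal{C}$ is falsified. Let $S(\tau)$ be the least number of leaves of such a tree. Then $S(\tau)=1$ if $\tau$ falsifies a clause, and for every unset variable $z$,
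\begin{equation}\tag{$\dagger$}
S(\tau)\leq S(\tau[z\mapsto 0])+S(\tau[z\mapsto 1]).
\end{equation}
A decision tree for the empty assignment with $L$ leaves yields, in the usual way, a resolution refutation with fewer than $2L$ clauses. Hence $S(\emptyset)\geq 2^{\delta s}$ for some fixed $\delta>0$ and all large $s$.

\subsection{A formula with a long tour}

Fix $k\geq 1$, $h\geq 2$, a number $m$ coprime to $k$, and a clause set $\mathcal{C}$ as above. We use nominals $j_a$ and variables $q_a$ for $a\in\mathbb{Z}_k$, variables $e_b$ for $b\in\mathbb{Z}_m$, and variables $v,l_1,\dots,l_h$. Indices of $j$ and $q$ are read modulo $k$, and those of $e$ modulo $m$. Put $E_b=\Diamond(v\wedge l_1\wedge e_b)$. Let $G$ be the conjunction of the following formulas:
\begin{align}
&\textstyle\bigwedge_{(L_1\vee L_2\vee L_3)\in\mathcal{C}}\ \bigl(L_1\vee(L_2\vee(L_3\vee\Diamond v))\bigr),\label{g1}\\
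&\textstyle\bigwedge_a\bigl(q_a\to\Box(v\to q_a)\bigr)\ \wedge\ \bigwedge_b\bigl(e_b\to\Box(v\to e_b)\bigr),\label{g2}\\
&\textstyle\bigwedge_{1\leq u<h}\bigl(l_u\to\Box(v\to l_{u+1})\bigr),\label{g3}\\
&\textstyle\bigwedge_a\bigl((l_h\wedge q_a)\to\Diamond(j_{a+1}\wedge\neg v\wedge q_{a+1})\bigr),\label{g4}\\
&\textstyle\bigwedge_b\bigl((l_h\wedge e_b)\to\Box(v\vee E_{b+1})\bigr),\label{g5}\\
&\neg(l_h\wedge q_{k-1}\wedge e_{m-1}).\label{g6}
\end{align}
Finally, let
\[ \Phi\;=\;j_0\wedge q_0\wedge E_0\wedge\textstyle\bigwedge_a\Diamond j_a\wedge\Box^{h+1}G . \]
This formula has size $O(k+m+h+s)$ and modal depth $h+3$. It describes a tour through $km$ chains of $h$ worlds each, which returns to a named world after every chain. Since $\mathcal{C}$ is unsatisfiable, (\ref{g1}) is equivalent to $\Diamond v$. Its purpose is to make each step within a chain expensive.

\begin{lemma}\label{lem:valid}
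The formula $\neg\Phi$ is valid.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is true at some world. This world is $\g(j_0)$, and it sees every $\g(j_a)$, including itself. Hence $G$ is true at every world reachable from some $\g(j_a)$ in at most $h$ steps.

Assume that $q_c\wedge E_c$ is true at $\g(j_c)$, as it is for $c=0$. By (\ref{g2}), the witness of $E_c$ satisfies $l_1\wedge q_c\wedge e_c$. By (\ref{g1})--(\ref{g3}), another $h-1$ steps lead to a world satisfying $l_h\wedge q_c\wedge e_c$, where $G$ is still true. By (\ref{g4}) and (\ref{g5}), $q_{c+1}\wedge E_{c+1}$ is true at $\g(j_{c+1})$. So the assumption holds for all $c$. For $c=km-1$, the end of the chain contradicts (\ref{g6}). \qed
\end{proof}

\You will answer according to a structure $\M_0$ in which the tour goes wrong only at its end. Its worlds are \emph{hubs} $\w_a$ for $a\in\mathbb{Z}_k$, \emph{chain worlds} $(c,u)$ for $0\leq c<km$ and $1\leq u\leq h$, and a \emph{sink} $\omega$. The nominal $j_a$ names $\w_a$. The edges are
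\[ \w_0\to\w_a,\qquad \w_c\to(c,1)\to(c,2)\to\dots\to(c,h)\to\w_{c+1}, \]
together with edges to $\omega$ from every hub, from every $(c,h)$ and from $\omega$ itself. The true variables are $q_a$ at $\w_a$, the four variables $v,q_c,e_c,l_u$ at $(c,u)$, and $v$ with all $q_a$ and all $e_b$ at $\omega$. The values of $z_1,\dots,z_s$ are left open. We call $(km-1,h)$ the \emph{last world}. The $km(h-1)$ worlds $(c,u)$ with $u<h$ are called \emph{gates}.

Every world has a successor satisfying $v$, so (\ref{g1}) is true everywhere, whatever the values of $z_1,\dots,z_s$. Formulas (\ref{g2}) and (\ref{g3}) hold along all edges. Formulas (\ref{g4}) and (\ref{g5}) constrain only the worlds $(c,h)$. Their successors are $\omega$ and $\w_{c+1}$, and the latter sees $(c+1\bmod km,1)$, so both formulas are true. By the Chinese remainder theorem, (\ref{g6}) fails only at the last world. Thus $\Phi$ is true at $\w_0$ if we count its subformula (\ref{g6}) as true everywhere.

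\subsection{\Your answers, or how to force many branches}

\begin{lemma}\label{lem:leaves}
Every $\DS^+$-proof of $\neg\Phi$ has at least $S(\emptyset)^{km(h-1)}$ leaves.
\end{lemma}

\begin{proof}
Fix a proof. After renaming, we may assume that no eigenvariable occurs anywhere below its inference. We define \emph{walks} that climb the proof from the root. A walk maintains a partial map $f$ from nominals to worlds of $\M_0$ and, for every gate $\w$, a partial assignment $\tau_\w$ to $z_1,\dots,z_s$. These are only ever extended. Initially $f(j_a)=\w_a$ and all $\tau_\w$ are empty. The eigenvariable of the root inference is mapped to $\w_0$. The walk then follows these rules.
\begin{itemize}
\item[(a)] At a box inference, if the chosen nominal has no value yet, map it to $\omega$.
\item[(b)] At a diamond inference on $x:\sO\Diamond\psi$, map the eigenvariable to a successor of $f(x)$ satisfying $\psi$. Take $\omega$ whenever possible.
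\item[(c)] Consider an inference on $x:\sO(L\vee\chi)$ that stems from (\ref{g1}), and let $\w=f(x)$. If $\w$ is not a gate, go to the premise with $\chi$. Otherwise, if $\tau_\w$ does not set the variable of $L$, the walk \emph{forks} into two, one for each value of that variable. Then go to the premise with $L$ if $\tau_\w$ makes $L$ true, and to the premise with $\chi$ if not.
\item[(d)] At any other inference on a disjunctive member $x:A$, go to the first component if it holds at $f(x)$, and to the second otherwise.
\end{itemize}
At an inference with one premise the walk moves to that premise. It ends as soon as the last world becomes a value of $f$. All modal operators occur positively in $\Phi$, so (b) covers all diamonds. The formulas tested in (b) and (d) contain neither $z_1,\dots,z_s$ nor (\ref{g6}), so the tests are unambiguous.

\medskip\noindent
\emph{Claim 1. A walk that has not ended can be continued.}

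We maintain the following invariant. Interpret nominals by $f$, give $z_1,\dots,z_s$ any values extending the $\tau_\w$, and count (\ref{g6}) as true everywhere. Then all members of the current sequent are correct.

This holds after the root inference. It is preserved by contractions and by conjunctive and box inferences. The only case that needs a comment is the removal of the negation in (\ref{g6}). There the label is not mapped to the last world, so (\ref{g6}) is really true. In (b) the invariant provides the required successor, and the premise is correct. In (c) the chosen disjunct is either a true literal or has $\Diamond v$ as a disjunct, and $\Diamond v$ is true everywhere. In (d) a component that holds is chosen.

In particular, the elementary members are correct in an actual model. So the sequent is not decided, and the node is not a leaf. This proves Claim 1. As the proof is finite, every walk ends.

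\medskip\noindent
\emph{Claim 2. At the end of a walk, every $\tau_\w$ falsifies a clause of $\mathcal{C}$.}

Call a world \emph{used} if it is a value of $f$. A chain world can only become used through (b). The diamond in question is $\Diamond v$ or some $E_b$, since the other diamonds of $\Phi$ require a hub.

Suppose that $(c,u+1)$ is used, where $1\leq u<h$. This world does not satisfy $l_1$, and its only predecessor is the gate $(c,u)$. So the walk contains a state $x:\sO\Diamond v$ with $f(x)=(c,u)$. In particular, $(c,u)$ is used. This state descends from a conjunct of (\ref{g1}) with the same label, by three choices of the right disjunct. By (c), $\tau_{(c,u)}$ falsifies all three literals of that clause.

Suppose that $(c,1)$ is used, where $c\geq 1$. Its only predecessor is $\w_c$. There $\Diamond v$ is answered by $\omega$, so the diamond was $E_c$. It was not the conjunct $E_0$ at the top of $\Phi$: that conjunct is only claimed at $\w_0$, where its only witness is $(0,1)$. Hence it stems from (\ref{g5}). Among its ancestors are states
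\[ x:\sO\bigl((l_h\wedge e_{c-1})\to\Box(v\vee E_c)\bigr)\quad\text{and}\quad y:\sO\bigl(\neg R(x,y)\vee(v\vee E_c)\bigr) \]
with $f(y)=\w_c$, and the walk took the second component of both. By (d), the world $f(x)$ satisfies $l_h\wedge e_{c-1}$ and sees $\w_c$. So $f(x)=(c',h)$, where $c'+1\equiv c$ both modulo $m$ and modulo $k$. Therefore $c'=c-1$, and $(c-1,h)$ is used.

The last world is used. By downward induction in lexicographic order, all chain worlds are used. The first of the two arguments above then applies to every gate. This proves Claim 2.

\medskip
Finally, suppose that a walk reaches a node with assignments $\tau_\w$. We show that the subproof at this node has at least $\prod_\w S(\tau_\w)$ leaves, where $\w$ ranges over the gates. We argue by induction from the ends of the walks towards the root. At the end of a walk the product is $1$, by Claim 2. An inference without a fork leaves the product unchanged. At a fork the two walks enter different premises, so their numbers of leaves add up, and $(\dagger)$ gives the bound. At the root the product is $S(\emptyset)^{km(h-1)}$. \qed
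\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose a constant $\kappa_0$ with $|\neg\Phi|\leq\kappa_0(k+m+h+s)$. Put $h=d-3$ and $s=\lfloor n/(4\kappa_0)\rfloor$. If $\kappa$ is large enough, then $s\geq\max(2k,h)$, and $s$ is large enough for the bound $S(\emptyset)\geq 2^{\delta s}$. Let $m$ be the largest number with $m\leq s$ and $m\equiv 1\pmod k$. Then $m$ is coprime to $k$ and $m\geq s/2$.

The formula $\phi=\neg\Phi$ has size at most $n$, modal depth $d$ and $k$ nominals. It is valid by Lemma~\ref{lem:valid}. Since $h-1\geq d/5$, Lemma~\ref{lem:leaves} shows that each of its proofs has at least $2^{\delta kds^2/10}$ leaves. For large $\kappa$ this is at least $2^{kdn^2/\kappa}$. The bound on the duration follows from Proposition~\ref{prop:proofs}. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $k\geq 1$, $d\geq 5$ and $n\geq\kappa(k+d)$. Consider the valid formulas $\phi$ with size at most $n$, modal depth at most $d$ and at most $k$ nominals. In the worst case, $\dur(\sP:\phi)$ is $\Theta(kdn^2)$, and the smallest $\DS^+$-proof of $\phi$ has size $2^{\Theta(kdn^2)}$.

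In terms of $n$ alone, the worst cases are $\Theta(n^4)$ and $2^{\Theta(n^4)}$. The worst-case duration is $\Theta(n^3)$ for formulas with one nominal and $\Theta(n)$ for formulas with none.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, Proposition~\ref{prop:proofs} and Theorem~\ref{thm:lower}. For the lower bounds in terms of $n$, take $d=\lfloor n/(2\kappa)\rfloor$, with $k=d$ or $k=1$. Without nominals, put $2t$ negations in front of $p\vee\neg p$. Then no elementary state appears in the first $2t$ rounds. \qed
\end{proof}

\subsection{Global assumptions}

It remains to show that the third bound of Theorem~\ref{thm:upper} is optimal, up to the constant in the exponent. The standard binary counter suffices.

\begin{proposition}
For each $m\geq 1$ there is a game valid state $\sO:\Psi_m$ of size $O(m)$, without nominals, whose duration is at least $2^m-1$.
\end{proposition}

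\begin{proof}
We use bits $p_1,\dots,p_m$ and carries $q_0,\dots,q_m$, and write $\leftrightarrow$ for a conjunction of two implications. Let $\Psi_m$ be the conjunction of $q_0$, $\Diamond q_0$, $\neg q_m$ and, for $1\leq t\leq m$,
\[ q_t\leftrightarrow(q_{t-1}\wedge p_t),\qquad (p_t\leftrightarrow q_{t-1})\to\Box\neg p_t,\qquad \neg(p_t\leftrightarrow q_{t-1})\to\Box p_t . \]
If $\Psi_m$ were true everywhere, every world would have a successor, and each edge would increase the binary number $p_m\dots p_1$ by one. Some world would then have all bits set and satisfy $q_m$. So $\sO:\Psi_m$ is game valid.

Consider the cycle $0\to 1\to\dots\to 2^m-1\to 0$, with the bits and carries of each number as its valuation. All conjuncts are true everywhere, except that $\neg q_m$ fails at $2^m-1$. \You map each nominal newly introduced by \Me to $0$. \You answer each diamond at $x$ with an unused nominal, which \You map to the successor of the value of $x$. At disjunctive states \You choose a component that holds. Count the conjunct $\neg q_m$ as true everywhere. As in Claim~1, all members stay correct and the state stays undecided as long as no nominal is mapped to $2^m-1$. The largest value of a nominal grows by at most one in each round. \qed
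\end{proof}

\section{Conclusion and Future Work}

We have replaced the existence of a winning strategy in Freiman's theorem by explicit bounds. From a game valid local state, \I can decide the game in polynomially many rounds without any form of cut. For formulas the exponent is exactly four, and one nominal already raises it from one to three. With global assumptions, exponentially many rounds are sufficient and in general necessary.

The polynomial bounds are tight for the duration, and the size bounds are tight for $\DS^+$. If every formula must be decomposed completely, gaps remain. The worst-case number of rounds then lies between $\Omega(n^4)$ and $O(n^5)$, and the worst-case size of smallest $\DS$-proofs lies between $2^{\Omega(n^4)}$ and $2^{O(n^4\log n)}$. Our lower bound on size also relies on proofs being trees, and we do not know the right exponent when subproofs can be shared. Finally, the same questions can be asked over restricted classes of frames and for the other disjunctive games of \cite{Thesis,FOPF}.

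\end{document}
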